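\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\g}{\mathfrak g}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\mathrm d}
\newcommand{\sca}[2]{\langle #1,#2\rangle}

\title{A Parisi formula for the recovery of a weak spike\\ from matrix-vector products}
\author{Claude}
\date{Autonomous unpublished manuscript}

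\begin{document}
\maketitle

\begin{abstract}
We consider an $M\times N$ Gaussian data matrix, with $M/N$ fixed, whose population covariance has one spike with bounded i.i.d.\ components. An algorithm may multiply the matrix or its transpose by $o(M)$ adaptively chosen vectors, and has unlimited computing power. For every spike strength we determine the exponential rate of the optimal probability, over the data and the algorithm's randomness, of reaching a given overlap with the spike. The rate is given by a Parisi formula whose order parameter is at least one and need not be monotone. It is positive exactly when the state evolution of approximate message passing is obstructed, and then such algorithms need exponentially many restarts.

For centred spikes just below the BBP transition, the rate at small overlap is the Gaussian tail exponent of the bias of the non-outlier principal components. For sufficiently skewed centred spikes, the rate at a small fixed overlap vanishes as the cube of the distance to the transition, with an explicit constant. For very sparse subcritical spikes we also find the exponential rate of the number of restarts needed on typical data, to leading order in the sparsity.
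\end{abstract}

\section{Introduction}

Let the columns of the $M\times N$ matrix $A$ be independent centred Gaussian vectors with covariance
\[
\Sigma=I_M+\phi^{1/2}d\,vv^*,\qquad \phi:=M/N .
\]
Principal component analysis looks for the unit vector $v$ among the leading eigenvectors of $AA^*/N$. It finds a direction of macroscopic overlap with $v$ precisely when $d>1$, that is, above the BBP transition \cite{BBP,Paul}.

Bloemendal, Knowles, Yau and Yin showed that a subcritical spike still leaves a trace. By \cite[Theorem 2.20]{BKYY}, for fixed $\phi$ and $d<1$ each of the leading eigenvectors $\xi$ satisfies
\begin{equation}\label{bias}
M\sca v\xi^2\longrightarrow\frac{\sigma}{(1-d)^2}\,\chi_1^2,\qquad \sigma:=1+\phi^{1/2}d,
\end{equation}
in distribution. They proposed this bias as a tool for inference, with a sparse $v$ as the model problem. Two questions arise. Can another procedure produce a larger bias? And what does it cost to turn the bias into a macroscopic overlap?

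\subsection{The hard phase}
If the components of $v$ have a known non-Gaussian law, exhaustive search may recover $v$ for some $d<1$ \cite{LKZ,Mio}. The best known efficient method is approximate message passing (AMP). Its overlap follows a scalar recursion, the \emph{state evolution}, which may stop short of the optimal overlap. The parameters for which this happens form the \emph{hard phase}. There, success is expected to have a cost exponential in $M$. We compute the exponent of the success probability for algorithms that see the data through matrix-vector products.

\subsection{Definition of model}
Fix $\phi>0$, $d>0$, and a compactly supported law $\pi$ on $\R$ with second moment one. Let $\g$ be the standard Gaussian law, and set
\[
\theta:=\phi^{1/2}d,\qquad \theta':=\theta/\phi,\qquad\text{so that}\qquad \theta\theta'=d^2,\quad \sigma=1+\theta .
\]
Let $x\in\R^M$ have i.i.d.\ components of law $\pi$. Let $z\in\R^N$ and $W\in\R^{M\times N}$ have i.i.d.\ entries of law $\g$, with $x,z,W$ independent. The data matrix is
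\begin{equation}\label{model}
A=(\theta/M)^{1/2}\,xz^*+W .
\end{equation}
Given $x$, its columns have covariance $I_M+\theta xx^*/M$. We let $M\to\infty$ with $M/N=\phi$.

\begin{definition}
An \emph{algorithm with $T$ products} has a random seed, independent of $(x,z,W)$. In each of $T$ steps it chooses either $w\in\R^N$ and receives $Aw$, or $u\in\R^M$ and receives $A^*u$. It then outputs a unit vector $\hat v\in\R^M$. All choices are arbitrary measurable functions of the seed and the earlier answers. Its \emph{overlap} is $\sca{\hat v}x^2/M$. We denote by $p_M(q,T)$ the supremum, over these algorithms, of the probability that the overlap is at least $q$.
\end{definition}

With $T=o(M)$, this class contains the power and Lanczos methods, AMP, gradient descent and discretized Langevin dynamics, run for $o(M)$ steps. No regularity or coordinatewise structure is required. With $T=M$ one can read all of $A$.

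\subsection{Sketch of the mechanism}
The product with a unit vector $u$ of overlap $a$ reveals $z$ through a Gaussian channel of strength $\theta a$. In the same way, a vector of overlap $b$ with $z$ reveals $x$ with strength $\theta'b$. Alternating these steps gives the state evolution. An algorithm can pass an obstruction of this recursion only if the joint empirical law of signal, noise and seed is atypical. The relative entropy of that law is the price. The algorithm must pass through every intermediate overlap, so there is one constraint for each level. The Lagrange multipliers of these constraints form the order parameter of a Parisi equation.

\subsection{Summary of previous related results}
The state evolution of AMP is established in \cite{BM,JM,MV}. The phase diagram is described in \cite{LKZ,LDBKMZ,Mio}. In particular, the criterion for a discontinuous transition that appears in Theorem \ref{thm:cubic} goes back to \cite{LKZ,LDBKMZ}.

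AMP is optimal among first-order methods with Lipschitz updates and boundedly many steps \cite{CMW,MW}. For spiked Wigner matrices, polynomial estimators of low degree fail below the transition \cite{SW}. Fu, Jones, Sohn and Wein \cite{FJSW} showed, under a stability condition, that degree $o(M)$ does not improve on AMP. These results concern the typical error and do not give exponential rates.

The query model, and the use of the likelihood ratio of the answers, are due to Simchowitz, El Alaoui and Recht \cite{SER}. They bounded the growth of the overlap with a uniformly distributed spike. Large deviations of the overlap of the top eigenvector itself were computed in \cite{BG}. Free energy barriers have been studied as measures of hardness in \cite{AFUZ,FP}. Algorithms that guess part of a sparse support appear in \cite{DKWB,HSV}.

The closest analogue of our formula lies in spin glass theory. El Alaoui, Montanari and Sellke \cite{AMS} described the energy reached by message passing through a Parisi functional with a nonmonotone order parameter $\gamma\geq0$. Huang and Sellke \cite{HS} proved matching bounds for Lipschitz algorithms. Here the constraint is $\gamma\geq1$, and the functional gives the logarithm of a probability.

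Our proofs use Gaussian conditioning \cite{Bol,BM}, dynamic programming for exponential costs \cite{Whi}, and two known inequalities for the heat semigroup \cite{Wang,BGL}. The link between the Parisi equation and stochastic control is familiar from \cite{AC}.

\subsection{Overview of results}
\begin{enumerate}
\item We compute $\cE(q)=-\lim M^{-1}\log p_M(q,T)$ for $1\ll T\ll M$, both as a minimal entropy (Theorem \ref{thm:main}) and by a Parisi formula (Theorem \ref{thm:parisi}).
\item The rate is positive exactly beyond an obstruction of the state evolution (Corollary \ref{cor:pos}).
\item For centred $\pi$ and $d<1$ close enough to $1$, the slope of $\cE$ at zero is the one suggested by \eqref{bias} (Theorem \ref{thm:slope}). In this sense the bias of the principal components cannot be improved.
\item For centred $\pi$ with large enough skewness, the cost of a macroscopic overlap vanishes as $(1-d)^3$ (Theorem \ref{thm:cubic}). In general it differs from the replica-symmetric free energy barrier.
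\item For symmetric three-point laws of small density and $d<1$, the rate also gives, to leading order, the number of restarts needed on typical data (Theorem \ref{thm:sparse}).
\end{enumerate}
The probability $p_M$ includes the randomness of the data. Outside the sparse limit, $\cE$ is therefore only a lower bound for the exponent of the number of restarts. We treat one spike and Gaussian noise, and we make no claim about general polynomial-time algorithms.

\subsection*{Conventions}
Constants $C$ may change from line to line and never depend on $M$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $g$ for a standard Gaussian variable. A prime marks an object attached to $z$, and a dot denotes a derivative. The letter $\varpi$ stands for either $\pi$ or $\g$. We let $q_{\max}(\varpi)\in[1,\infty]$ be the supremum of $x^2$ on the support of $\varpi$.

\section{Results}

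\subsection{The optimal rate}
Under the law $\P_\varpi$, let $x\sim\varpi$ be a scalar, $U$ a uniform variable on $[0,1]$, and $B$ a standard Brownian motion, all independent. Set
\[
Y_s:=sx+B_s,\qquad \cF_s:=\sigma\bigl(U,(Y_t)_{t\leq s}\bigr).
\]

\begin{definition}
A \emph{deformation} of $\P_\varpi$ is a law $\nu$ of $(x,U,Y)$ whose relative entropy $H(\nu)$ with respect to $\P_\varpi$ is finite. Its \emph{overlap function} is the nondecreasing function
\begin{equation}\label{psi}
\psi_\nu(s):=\E_\nu\bigl(\E_\nu[x\,|\,\cF_s]\bigr)^2=\sup_m\E_\nu[2mx-m^2],
\end{equation}
where $m$ ranges over bounded $\cF_s$-measurable variables.
\end{definition}

We write $\psi$ for the overlap function of $\P_\pi$. That of $\P_\g$ is $s/(1+s)$. The state evolution is the iteration of
\[
a\mapsto\psi(F(a)),\qquad F(a):=\frac{d^2a}{1+\theta a}.
\]
Call a pair of deformations $\nu$ of $\P_\pi$ and $\nu'$ of $\P_\g$ \emph{admissible} for $q$ if
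\begin{equation}\label{adm}
\psi_\nu\bigl(\theta'\psi_{\nu'}(\theta a)\bigr)\geq a\qquad\text{for all }a\in[0,q],
\end{equation}
and define
\[
\cE(q):=\inf\bigl\{H(\nu)+\phi^{-1}H(\nu'):(\nu,\nu')\text{ is admissible for }q\bigr\}.
\]

\begin{theorem}[Optimal success probability]\label{thm:main}
Let $0<q<q_{\max}(\pi)$. If $T\to\infty$ and $T=o(M)$, then
\[
\lim_{M\to\infty}\frac1M\log p_M(q,T)=-\cE(q).
\]
For each $\delta>0$, success probability $e^{-M(\cE(q)+\delta)}$ is achieved for large $M$ with a bounded number of products, together with $O(M)$ arithmetic operations, random samples and evaluations of fixed functions.
\end{theorem}

To state the second formula, let $S>0$ and let $\gamma:[0,S]\to[1,\infty)$ be a step function. Let $\Phi_\gamma$ solve the Parisi equation
\begin{equation}\label{pde}
\partial_s\Phi+\tfrac12\bigl(\partial_y^2\Phi+\gamma(s)(\partial_y\Phi)^2\bigr)=0,\qquad
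\Phi(S,y)=L_S(y):=\log\int e^{xy-Sx^2/2}\,\varpi(\dd x).
\end{equation}
We mean the Cole--Hopf solution, which may take the value $+\infty$. Going backwards across an interval of length $t$ on which $\gamma$ is constant, one applies the operator
\[
G_t^\gamma u(y):=\gamma^{-1}\log\E\,e^{\gamma u(y+\sqrt t\,g)}.
\]
For a continuous function $c$ on $[0,S]$, define
\[
\cP_\varpi(c):=\sup_{\gamma\geq1}\Bigl\{\frac12\int_0^S(\gamma(s)-1)\,c(s)\,\dd s-\Phi_\gamma(0,0)\Bigr\}.
\]
A \emph{schedule} is a continuous strictly increasing function $f$ on $[0,q]$ with $f(0)=0$. It gives the overlap with $z$ as a function of the overlap with $x$. It defines functions $c_f$ on $[0,\theta'f(q)]$ and $c_f'$ on $[0,\theta q]$ through
\[
c_f(\theta'f(a)):=a,\qquad c_f'(\theta a):=f(a).
\]

\begin{theorem}[Parisi formula]\label{thm:parisi}
For $0<q<q_{\max}(\pi)$,
\[
\cE(q)=\inf_f\bigl\{\cP_\pi(c_f)+\phi^{-1}\cP_\g(c_f')\bigr\},
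\]
where $f$ ranges over all schedules.
\end{theorem}

\begin{corollary}[The obstructed phase]\label{cor:pos}
Let $0<q<q_{\max}(\pi)$. Then $\cE(q)>0$ if and only if $\psi(F(a))<a$ for some $a\leq q$. Moreover, fix $R<\cE(q)$ and $T=o(M)$. If at most $e^{RM}$ algorithms with $T$ products are run separately on the same matrix $A$, then with probability tending to one none has overlap at least $q$.
\end{corollary}

\subsection{The neighbourhood of the transition}
In this subsection $\pi$ is centred. Set
\[
\Gamma_\pi:=\sup_{y\neq0}\frac2{y^2}\log\int e^{xy}\,\pi(\dd x)\in[1,\infty).
\]

\begin{theorem}[Small overlap]\label{thm:slope}
If $d<1$ and $(1-d)\Gamma_\pi<\sigma$, then
\[
\lim_{q\downarrow0}\frac{\cE(q)}q=\frac{(1-d)^2}{2\sigma}.
\]
\end{theorem}

The limit is the exponential decay rate of the tail of the right-hand side of \eqref{bias}. The hypothesis holds for all $d<1$ near $1$. If $\pi$ is uniform on $\{\pm1\}$, it holds for all $d<1$.

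Next, define
\[
\kappa:=\int x^3\,\pi(\dd x),\qquad\omega:=1+\phi^{1/2},\qquad\Delta:=\kappa^2/2-\omega .
\]
We shall see in \eqref{SEexp} that $\psi(F(a))=a+\Delta a^2+o(a^2)$ when $d=1$. If $\Delta<0$, Corollary \ref{cor:pos} gives $\cE(q)>0$ for every $q$, even at $d=1$. If $\Delta>0$, let $q_c\in(0,1)$ be the first positive fixed point of $\psi\circ F$ at $d=1$.

\begin{theorem}[Cubic law]\label{thm:cubic}
Suppose that $\Delta>0$, and fix $q\in(0,q_c)$. As $d\uparrow1$,
\[
\cE(q)=(1+o(1))\,\frac{(1-d)^3}{6\,\omega\Delta}.
\]
\end{theorem}

\begin{example}
Let $\pi$ have two atoms, of weights $r$ and $1-r$. The rows of $A$ are then samples from a mixture of two Gaussians, and $\kappa^2=1/(r(1-r))-4$. Theorem \ref{thm:cubic} applies when $r(1-r)<(6+2\phi^{1/2})^{-1}$.
\end{example}

\begin{remark}
In the setting of Theorem \ref{thm:cubic}, the barrier of the replica-symmetric potential is
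\[
\frac12\int_0^{q_u}\bigl(a-\psi(F(a))\bigr)\,\dd F(a),
\]
where $q_u$ is the first positive fixed point. By \eqref{SEexp} it is asymptotic to $2(1-d)^3/(3\Delta^2)$. The ratio of $\cE(q)$ to the barrier thus tends to $\Delta/(4\omega)$, which can be any positive number.
\end{remark}

\subsection{Restarts on typical data}
Let $\cR(q)$ be the infimum of the numbers $R\geq0$ with the following property. Some algorithm with $o(M)$ products, run $\lceil e^{RM}\rceil$ times on the same $A$ with independent seeds, has a run of overlap at least $q$ with probability tending to one. We do not require this run to be recognized. Corollary \ref{cor:pos} gives $\cR\geq\cE$.

\begin{theorem}[Sparse spikes]\label{thm:sparse}
Let $\pi$ give mass $\rho/2$ to each of $\pm\rho^{-1/2}$ and mass $1-\rho$ to $0$. Fix $\phi$ and $d,q\in(0,1)$. As $\rho\downarrow0$, both $\cE(q)$ and $\cR(q)$ equal
\[
(k(d)+o(1))\,\rho^2\log\frac1\rho,\qquad
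k(d):=\max_{\mu\geq0}\Bigl(\frac\mu{d^2}-\sinh\mu\Bigr)=\frac{\operatorname{arcosh}(d^{-2})-\sqrt{1-d^4}}{d^2}.
\]
\end{theorem}

The optimal strategy guesses a small part of the signed support and then runs AMP.

\subsection{Wigner matrices}
For symmetric matrices no schedule is needed. Let $A=dM^{-1/2}xx^*+W$, where $W$ is a GOE matrix with off-diagonal variance $1$ and diagonal variance $2$. Define $p_M(q,T)$ as before.

\begin{theorem}\label{thm:wigner}
In this model, if $0<q<q_{\max}(\pi)$, $T\to\infty$ and $T=o(M)$, then
\[
\lim_{M\to\infty}\frac1M\log p_M(q,T)=\inf_{\gamma\geq1}\Bigl\{\Phi_\gamma(0,0)-\frac1{2d^2}\int_0^{d^2q}s\,(\gamma(s)-1)\,\dd s\Bigr\},
\]
where $\Phi_\gamma$ solves \eqref{pde} with $\varpi=\pi$ and $S=d^2q$.
\end{theorem}

\section{Preliminaries}

\subsection{Deformations}
Deformations can be mixed. Given $\nu_0,\nu_1$ and $\eta\in(0,1)$, split $[0,1]$ into intervals of lengths $1-\eta$ and $\eta$. Choose $i\in\{0,1\}$ with these probabilities, sample from $\nu_i$, and map $U$ affinely onto the corresponding interval. The resulting law $\nu$ satisfies
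\begin{equation}\label{mix}
H(\nu)=(1-\eta)H(\nu_0)+\eta H(\nu_1),\qquad\psi_\nu=(1-\eta)\psi_{\nu_0}+\eta\psi_{\nu_1}.
\end{equation}
For a function $c$ on $[0,S]$, set
\[
I_\varpi(c):=\inf\{H(\nu):\psi_\nu\geq c\text{ on }[0,S]\}.
\]

\begin{lemma}\label{lem:slack}
Let $K<q_{\max}(\varpi)$. Some deformation has $\psi_\nu(0)>K$. Moreover, there is a $C=C(\varpi,K)$ such that for every $\nu$ and $0<\delta<1/C$ some $\tilde\nu$ satisfies
\[
H(\tilde\nu)\leq H(\nu)+C\delta,\qquad\psi_{\tilde\nu}\geq\min(\psi_\nu,K)+\delta .
\]
In particular, $I_\varpi(c)\leq I_\varpi(c-\delta)+C\delta$ whenever $c\leq K$, and $\cE(q)<\infty$ for $q<q_{\max}(\pi)$.
\end{lemma}
\begin{proof}
Choose $K<K_1<q_{\max}(\varpi)$. Conditioning $x$ to lie in a suitable interval of positive mass gives a deformation $\nu_1$ with $\psi_{\nu_1}\geq(\E_{\nu_1}x)^2\geq K_1$. Mix $\nu$ with $\nu_1$, using $\eta=\delta/(K_1-K)$.
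\end{proof}

We often use the entropy inequality $\E_\nu X\leq H(\nu)+\log\E e^X$, where $\E$ refers to $\P_\varpi$. Applying it to multiples of $X-\E X$ gives
\begin{equation}\label{subexp}
|\E_\nu X-\E X|\leq C\lambda\bigl(H(\nu)^{1/2}+H(\nu)\bigr)\qquad\text{if }\E e^{|X|/\lambda}\leq2 .
\end{equation}

\begin{lemma}\label{lem:small}
Let $H=H(\nu)$, and let $\psi_0$ be the overlap function of $\P_\varpi$.
\begin{enumerate}
\item[(i)] For all $s$, we have $\psi_\nu(s)\leq\psi_0(s)+C(H^{1/2}+H)$.
\item[(ii)] Suppose that $\varpi$ is centred and $H\leq1$. Then $V_\nu(s):=\E_\nu[xB_s]$ is absolutely continuous,
\[
\int_0^\infty\dot V_\nu^2\leq2H(1+CH^{1/2}),
\]
and for $s\leq1$ we have $\psi_\nu(s)\leq\psi_0(s)+2V_\nu(s)+C(H+sH^{1/2})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $m_0$ and $m_\nu$ be the conditional means of $x$ given $\cF_s$, under $\P_\varpi$ and $\nu$. Then
\[
\psi_\nu(s)=\E_\nu[2m_0x-m_0^2]+\E_\nu(m_\nu-m_0)^2 .
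\]
Under $\P_\varpi$, the conditional law of $x$ is either uniformly bounded or Gaussian of variance at most one. By the entropy inequality, $(m_\nu-m_0)^2$ is at most $C$ times the relative entropy of the two conditional laws. The chain rule therefore bounds the second term by $CH$. Applying \eqref{subexp} to the first term proves (i).

For (ii), apply \eqref{subexp} instead to $X=2m_0x-m_0^2-2xB_s$, whose mean is $\psi_0(s)$. One can take $\lambda=Cs$. Indeed, for $\g$ we have $m_0=Y_s/(1+s)$. For $\pi$, Taylor expansion and the boundedness of $m_0$ give $|m_0-Y_s|+m_0^2\leq C(Y_s^2+s)$.

Finally, let $h$ be a deterministic step function of compact support. The exponential of $x\int h\,\dd B-\frac12x^2\int h^2$ has mean one under $\P_\varpi$. Hence
\[
\int h\,\dd V_\nu\leq H+\frac12\,\E_\nu x^2\int h^2 .
\]
Optimizing over $h$ gives absolute continuity and $\int\dot V_\nu^2\leq2H\,\E_\nu x^2$. Now apply \eqref{subexp} to $x^2$.
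\end{proof}

For a deterministic $h\in L^2(\R_+)$, the \emph{drift deformation} keeps the law of $(x,U)$ and changes the drift of $Y$ from $x$ to $(1+h(s))x$. By the Cameron--Martin formula, it satisfies
\begin{equation}\label{drift}
H(\nu)=\frac12\int h^2,\qquad\psi_\nu(s)=\psi_0\Bigl(\int_0^s(1+h)^2\Bigr).
\end{equation}

\subsection{Gaussian conditioning}
An algorithm is in \emph{normal form} if it queries $w_1,u_1,\dots,w_T,u_T$ in this order, both families are orthonormal, and $\hat v\in\operatorname{Span}(u_j)$. Any algorithm with $o(M)$ products can be put in this form, still with $T=o(M)$. It suffices to query the output, orthonormalize the queries, and add unused ones.

Let $P_j$ and $\Pi_j$ be the projections onto the spans of $u_1,\dots,u_j$ and $w_1,\dots,w_j$. Set
\[
\alpha_j:=M^{-1/2}\sca{u_j}x,\qquad\beta_j:=N^{-1/2}\sca{w_j}z .
\]
Using new independent standard Gaussian vectors $g_j,g_j'$, define
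\[
X_j:=P_{j-1}^\perp Aw_j+P_{j-1}g_j,\qquad X_j':=\Pi_j^\perp A^*u_j+\Pi_jg_j' .
\]
The components $P_{j-1}Aw_j$ and $\Pi_jA^*u_j$ are known from earlier answers. Hence the seed and the vectors $P_{j-1}^\perp X_j$, $\Pi_j^\perp X_j'$ determine all answers.

\begin{lemma}\label{lem:cond}
Suppose that each query is a function of the seed and the preceding terms of the sequence $X_1,X_1',X_2,\dots$. Conditionally on $x$, $z$, the seed and the preceding terms,
\[
X_j\sim\mathcal N\bigl(\sqrt{\theta'}\beta_jP_{j-1}^\perp x,I_M\bigr),\qquad X_j'\sim\mathcal N\bigl(\sqrt\theta\alpha_j\Pi_j^\perp z,I_N\bigr).
\]
\end{lemma}
\begin{proof}
Let $P,\Pi$ be the current projections. By induction, the block $P^\perp W\Pi^\perp$ is conditionally a standard Gaussian matrix between the two complementary subspaces. The next query reveals one column or row of this block, in a basis determined by the past. That column or row is standard Gaussian and independent of the rest of the block. The means follow from \eqref{model}.
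\end{proof}

\section{Duality and the Parisi formula}

\subsection{A control problem}
Let $\zeta=\sum_{k=1}^n\zeta_k\delta_{s_k}$, with $\zeta_k\geq0$ and $0\leq s_1\leq\dots\leq s_n$. Define
\[
\Lambda_\varpi(\zeta):=\sup\log\E\exp\sum_k\zeta_k(2m_kx-m_k^2),
\]
where the supremum is over bounded $\cF_{s_k}$-measurable variables $m_k$. Moving an atom to an earlier time cannot increase $\Lambda_\varpi$. By \eqref{psi} and the entropy inequality, every deformation satisfies
\begin{equation}\label{weak}
H(\nu)\geq\int\psi_\nu\,\dd\zeta-\Lambda_\varpi(\zeta).
\end{equation}
Write $G_t:=G_t^1$, and set $J_\tau u(y):=\sup_{m\in\R}\{u(y+2\tau m)-\tau m^2\}$ for $\tau\geq0$.

\begin{lemma}\label{lem:dp}
For any $S\geq s_n$,
\[
\Lambda_\varpi(\zeta)=\bigl(G_{s_1}J_{\zeta_1}G_{s_2-s_1}J_{\zeta_2}\cdots J_{\zeta_n}G_{S-s_n}L_S\bigr)(0).
\]
\end{lemma}
\begin{proof}
Under $\E_0$, let $Y$ be a standard Brownian motion. By the Cameron--Martin formula,
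\[
\E\exp\sum_k\zeta_k(2m_kx-m_k^2)=\E_0\exp\Bigl[L_S\Bigl(Y_S+2\sum_k\zeta_km_k\Bigr)-\sum_k\zeta_km_k^2\Bigr].
\]
Go backwards in time, integrating out each increment of $Y$ and taking the supremum over each $m_k$. This gives the inequality $\leq$.

If the suprema in the operators $J$ are restricted to a finite set, then choosing maximizers attains the restricted right-hand side. Let the finite sets increase to $\mathbb Q$ and use monotone convergence. All functions in the recursion are lower semicontinuous, so suprema over $\mathbb Q$ and $\R$ agree.
\end{proof}

\begin{proposition}\label{prop:dual}
Let $c$ be continuous on $[0,S]$, with $\max c<q_{\max}(\varpi)$. Then
\begin{equation}\label{dual}
I_\varpi(c)=\sup_\zeta\Bigl\{\int c\,\dd\zeta-\Lambda_\varpi(\zeta)\Bigr\},
\end{equation}
where $\zeta$ ranges over finitely supported measures on $[0,S]$. If also $c(0)=0$, then $I_\varpi(c)=\cP_\varpi(c)$.
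\end{proposition}
\begin{proof}
The inequality $\geq$ in \eqref{dual} follows from \eqref{weak}. For the converse, choose $0=s_1<\dots<s_n=S$ such that $c$ varies by at most $\delta$ between neighbouring points. For $r\in\R^n$, let
\[
D(r):=\inf\{H(\nu):\psi_\nu(s_k)\geq r_k\text{ for all }k\}.
\]
This function is nondecreasing, convex by \eqref{mix}, and finite near $r^0:=(c(s_k))_k$ by Lemma \ref{lem:slack}. It therefore has a subgradient $\zeta\in[0,\infty)^n$ at $r^0$.

Given bounded $\cF_{s_k}$-measurable $m_k$, let $X=\sum_k\zeta_k(2m_kx-m_k^2)$. Let $\nu$ have density proportional to $e^X$, and put $r_k=\E_\nu[2m_kx-m_k^2]\leq\psi_\nu(s_k)$. Then
\[
\log\E e^X=\zeta\cdot r-H(\nu)\leq\zeta\cdot r-D(r)\leq\zeta\cdot r^0-D(r^0).
\]
Hence $D(r^0)\leq\int c\,\dd\zeta-\Lambda_\varpi(\zeta)$. Overlap functions are nondecreasing, so $I_\varpi(c-\delta)\leq D(r^0)$. Lemma \ref{lem:slack} and $\delta\to0$ give \eqref{dual}.

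For the last claim we use the inequalities
\begin{equation}\label{sandwich}
J_\tau G_tu\leq G_t^\gamma u\leq G_tJ_\tau u,\qquad2\tau=(\gamma-1)t .
\end{equation}
They are the Harnack inequality of \cite{Wang} and the hypercontractive inequality of \cite{BGL}. We recall the proofs, assuming $\gamma>1$. H\"older's inequality gives
\[
G_tu(y+h)=\log\E\bigl[e^{u(y+\sqrt tg)}e^{hg/\sqrt t-h^2/(2t)}\bigr]\leq G_t^\gamma u(y)+\frac{h^2}{4\tau},
\]
which is the first inequality. For the second, let $r=r_1/\gamma+(1-1/\gamma)r_0$. From $J_\tau u(y+r)\geq u(y+r_1)-(r_1-r)^2/(4\tau)$ we get
\[
J_\tau u(y+r)-\frac{r^2}{2t}\geq\frac1\gamma\Bigl(\gamma u(y+r_1)-\frac{r_1^2}{2t}\Bigr)-\Bigl(1-\frac1\gamma\Bigr)\frac{r_0^2}{2t}.
\]
The Pr\'ekopa--Leindler inequality now applies.

Given $\gamma$, take a fine partition on whose intervals $\gamma$ is constant. For each interval, of length $t$, put mass $(\gamma-1)t/2$ at its left endpoint. By Lemma \ref{lem:dp} and \eqref{sandwich}, the resulting $\zeta$ has $\Lambda_\varpi(\zeta)\leq\Phi_\gamma(0,0)$. As the mesh tends to zero, $\int c\,\dd\zeta\to\frac12\int(\gamma-1)c$. Thus $I_\varpi(c)\geq\cP_\varpi(c)$.

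Conversely, let $\zeta$ be given, with distinct atoms. Since $c(0)=0$, removing an atom at $0$ does not decrease the expression in \eqref{dual}. For small $t$, put $\gamma=1+2\zeta_k/t$ on each $[s_k-t,s_k]$ and $\gamma=1$ elsewhere. Then $\Phi_\gamma(0,0)\leq\Lambda_\varpi(\zeta)$ by \eqref{sandwich}. Letting $t\to0$ gives $\cP_\varpi(c)\geq I_\varpi(c)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:parisi}}
By Proposition \ref{prop:dual}, it suffices to show that
\begin{equation}\label{sched}
\cE(q)=\inf_f\bigl\{I_\pi(c_f)+\phi^{-1}I_\g(c_f')\bigr\}.
\end{equation}
If $\psi_\nu\geq c_f$ and $\psi_{\nu'}\geq c_f'$, then \eqref{adm} holds. This gives $\leq$.

Conversely, let $(\nu,\nu')$ be admissible, and consider the schedule
\[
f(a):=\frac1\delta\int_{(a-\delta)_+}^a\psi_{\nu'}(\theta t)\,\dd t+\frac{\delta a}q .
\]
We have $f(a)\leq\psi_{\nu'}(\theta a)+\delta$, and $f(a)\geq\psi_{\nu'}(\theta(a-\delta))$ for $a\geq\delta$. Hence $\psi_{\nu'}\geq c_f'-\delta$ and, by \eqref{adm}, $\psi_\nu\geq c_f-\delta$. Apply Lemma \ref{lem:slack} and let $\delta\to0$. \qed

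\section{The upper bound on the success probability}\label{sec:upper}

We show that $\limsup M^{-1}\log p_M(q,T)\leq-\cE(q)$ for $T=o(M)$. Consider an algorithm in normal form. All bounds below are uniform in the algorithm. Success implies $|\alpha|^2\geq q$.

\subsection{Freezing the overlaps}
Define
\[
Z_j:=X_j+\sqrt{\theta'}\beta_jP_{j-1}x,\qquad Z_j':=X_j'+\sqrt\theta\alpha_j\Pi_jz .
\]
The queries are fixed functions of the seed and the preceding $Z$'s, because $P_{j-1}^\perp Z_j=P_{j-1}^\perp X_j$ and $\Pi_j^\perp Z_j'=\Pi_j^\perp X_j'$. By Lemma \ref{lem:cond}, the vectors $Z_j-\sqrt{\theta'}\beta_jx$ and $Z_j'-\sqrt\theta\alpha_jz$ are independent standard Gaussians.

Under $\P_0$, let $x$, $z$ and the seed have their usual laws, and let all $Z_j,Z_j'$ be independent standard Gaussians. The true law has density
\[
\mathcal L(\alpha,\beta)=\exp\sum_j\Bigl(\sqrt{\theta'}\beta_j\sca{Z_j}x-\frac{\theta'\beta_j^2|x|^2}2+\sqrt\theta\alpha_j\sca{Z_j'}z-\frac{\theta\alpha_j^2|z|^2}2\Bigr)
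\]
with respect to $\P_0$. Here $\alpha$ and $\beta$ are random.

Let $Z,Z'$ be the matrices with columns $Z_j,Z_j'$, and let
\[
\Omega:=\bigl\{|z|^2\leq KN,\ \|Z\|\leq K\sqrt M,\ \|Z'\|\leq K\sqrt M\bigr\}.
\]
When $|z|^2\leq KN$, each of $Z,Z'$ differs from a standard Gaussian matrix by a matrix of norm at most $C\sqrt{KM}$. Gaussian tail bounds thus allow us to fix $K$ such that $\P(\Omega^c)\leq e^{-M(\cE(q)+1)}$ for large $M$.

Fix $\iota>0$. The set $\{q\leq|\alpha|^2\leq q_{\max}(\pi),\ |\beta|^2\leq K\}\subset\R^{2T}$ contains an $\iota$-net of size $(C/\iota)^{2T}=e^{o(M)}$. For a point $(\hat\alpha,\hat\beta)$ of the net, let
\[
\mathcal A:=\{|(\alpha,\beta)-(\hat\alpha,\hat\beta)|\leq\iota\},\qquad\hat\P:=\mathcal L(\hat\alpha,\hat\beta)\,\P_0 .
\]
On $\Omega\cap\mathcal A$ we have $\mathcal L(\alpha,\beta)\leq e^{C\iota M}\mathcal L(\hat\alpha,\hat\beta)$. Therefore
\begin{equation}\label{freeze}
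\P(|\alpha|^2\geq q)\leq\P(\Omega^c)+e^{C\iota M+o(M)}\max_{\hat\alpha,\hat\beta}\hat\P(\mathcal A).
\end{equation}

Fix a point of the net and set
\[
a_j:=\sum_{i\leq j}\hat\alpha_i^2,\quad b_j:=\sum_{i\leq j}\hat\beta_i^2,\quad m_j:=\sqrt M\sum_{i\leq j}\hat\alpha_iu_i,\quad m_j':=\sqrt N\sum_{i\leq j}\hat\beta_iw_i .
\]
On $\mathcal A$, for all $j$,
\begin{equation}\label{gain}
2\sca{m_j}x-|m_j|^2\geq M(a_j-C\iota),\qquad2\sca{m_j'}z-|m_j'|^2\geq N(b_j-C\iota).
\end{equation}
Under $\hat\P$, the vector $m_j$ is chosen when $x$ has been observed with total strength $\theta'b_j$. The vector $m_j'$ is chosen when $z$ has been observed with total strength $\theta a_{j-1}$.

\subsection{Reduction to finitely many schedules}
Join the points $(0,0),(0,b_1),(a_1,b_1),(a_1,b_2),\dots$ by a staircase. Fix a small $\delta>0$. We claim that there is a finite set $\mathcal S$ of schedules, independent of $M$ and $\iota$, with the following property. For each staircase there is an $f\in\mathcal S$ such that every point of its graph is a point of the staircase plus a vector in $[0,\delta]^2$.

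Indeed, parametrize the staircases by arclength on $[0,\ell]$, where $\ell=q_{\max}(\pi)+K$, keeping them constant after their end. They are $1$-Lipschitz, so the family of all of them has a finite $\delta/3$-net in the supremum norm. For each path $p$ in this net, follow the segment from $(0,0)$ to $(\delta/3,\delta/3)$ and then the curve
\[
t\mapsto p(t)+\frac\delta3\Bigl(1+\frac t\ell\Bigr)(1,1).
\]
Stop when the first coordinate reaches $q$. The result is the graph of a schedule, bounded by $\ell+1$, with the required property.

By Proposition \ref{prop:dual}, Lemma \ref{lem:slack} and \eqref{sched}, we can choose for each $f\in\mathcal S$ measures $\zeta,\zeta'$ such that
\begin{equation}\label{choice}
\int(c_f-\delta)\,\dd\zeta-\Lambda_\pi(\zeta)+\frac1\phi\Bigl(\int(c_f'-\delta)\,\dd\zeta'-\Lambda_\g(\zeta')\Bigr)\geq\cE(q)-C\delta .
\end{equation}
Here $C$ does not depend on $\delta$.

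Take the $f$ associated with our staircase. For each point $(a,b)$ of the staircase, some $j\geq0$ has $a_j\geq a$ and $b_j\leq b$. Also, some $j\geq1$ has $b_j\geq b$ and $a_{j-1}\leq a$. Hence for the atoms $s_k$ of $\zeta$ and $s_k'$ of $\zeta'$ there are deterministic indices $j(k),j'(k)$ with
\begin{equation}\label{indices}
\theta'b_{j(k)}\leq s_k,\quad a_{j(k)}\geq c_f(s_k)-\delta,\qquad
\theta a_{j'(k)-1}\leq s_k',\quad b_{j'(k)}\geq c_f'(s_k')-\delta .
\end{equation}

\subsection{The exponential moment}
Let
\[
\Theta:=\sum_k\zeta_k\bigl(2\sca{m_{j(k)}}x-|m_{j(k)}|^2\bigr)+\sum_k\zeta_k'\bigl(2\sca{m'_{j'(k)}}z-|m'_{j'(k)}|^2\bigr).
\]
The next lemma shows that an algorithm gains nothing by coupling different coordinates.

\begin{lemma}\label{lem:tensor}
We have $\log\hat\E e^\Theta\leq M\Lambda_\pi(\zeta)+N\Lambda_\g(\zeta')$.
\end{lemma}
\begin{proof}
Under $\P_0$, the vectors $x,z$ are independent of the $Z$'s and of the queries. Integrating them out gives
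\[
\hat\E e^\Theta=\E_0\exp\Bigl[\sum_{i=1}^ML_{\theta'b_T}(y_i)+\sum_{i=1}^NL'_{\theta a_T}(y_i')-\sum_k\zeta_k|m_{j(k)}|^2-\sum_k\zeta_k'|m'_{j'(k)}|^2\Bigr].
\]
Here $L$ and $L'$ are the terminal conditions in \eqref{pde} for $\pi$ and $\g$, and
\[
y=\sqrt{\theta'}\sum_j\hat\beta_jZ_j+2\sum_k\zeta_km_{j(k)},\qquad y'=\sqrt\theta\sum_j\hat\alpha_jZ_j'+2\sum_k\zeta_k'm'_{j'(k)} .
\]
We remove the terms of $y$ and $y'$ in reverse chronological order. At each stage the exponent has the form $\sum_iu(y_i)+\sum_iu'(y_i')$, minus the remaining penalties.

Suppose that the latest term contains $Z_j$. This vector is independent of all that precedes it, and has independent components. Integrating it out replaces $u$ by $G_{\theta'\hat\beta_j^2}u$. Suppose instead that the latest term contains $m_{j(k)}$. We take the supremum over this vector, together with its penalty. The supremum splits over the coordinates, and replaces $u$ by $J_{\zeta_k}u$. Primed terms act on $u'$ in the same way.

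By Lemma \ref{lem:dp}, the final exponent is $M\Lambda_\pi+N\Lambda_\g$, evaluated with the atoms at $\theta'b_{j(k)}$ and $\theta a_{j'(k)-1}$. By \eqref{indices}, these times are no later than $s_k$ and $s_k'$.
\end{proof}

By \eqref{gain} and \eqref{indices}, on $\mathcal A$ we have
\[
\Theta\geq M\int(c_f-\delta)\,\dd\zeta+N\int(c_f'-\delta)\,\dd\zeta'-C_\delta\iota M .
\]
Markov's inequality, Lemma \ref{lem:tensor} and \eqref{choice} give $\hat\P(\mathcal A)\leq\exp(-M(\cE(q)-C\delta-C_\delta\iota))$. Insert this in \eqref{freeze}. Letting $M\to\infty$, then $\iota\to0$, and then $\delta\to0$ proves the upper bound.

\section{An optimal algorithm}\label{sec:lower}

We now complete the proof of Theorem \ref{thm:main}. Fix an admissible pair $(\nu,\nu')$ and a small $\delta>0$.

\subsection{The scalar construction}
Put $a_j:=j\delta/2$, and let $n$ be the first index with $a_n>q$. Put $b_0:=0$ and
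\[
b_j:=\psi_{\nu'}(\theta a_{j-1})+\frac{j\delta}{2n},\qquad\hat\alpha_j:=\sqrt{a_j-a_{j-1}},\qquad\hat\beta_j:=\sqrt{b_j-b_{j-1}}\qquad(1\leq j\leq n).
\]
Lemma \ref{lem:slack} and \eqref{adm} give deformations $\tilde\nu,\tilde\nu'$, with entropies larger by at most $C\delta$, such that
\[
\psi_{\tilde\nu}(\theta'b_j)>a_j,\qquad\psi_{\tilde\nu'}(\theta a_{j-1})>b_j .
\]
Choose bounded variables $m_j$ with $\E_{\tilde\nu}[2m_jx-m_j^2]\geq a_j$, each depending on $U$ and on finitely many values of $Y$ up to time $\theta'b_j$.

Let $Z_j$ be the increment of $Y$ over $[\theta'b_{j-1},\theta'b_j]$, divided by the square root of the length of this interval. Let the vector $\Xi$ consist of
\begin{itemize}
\item the variable $U$;
\item the deviations of $Y$ from its linear interpolation between the times $\theta'b_j$, at the finitely many times used by the $m_j$;
\item $n$ additional uniform signs, independent of everything else under both $\P_\pi$ and $\tilde\nu$.
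\end{itemize}
Under $\P_\pi$, the variables $x$, $\Xi$ and $Z_j-\sqrt{\theta'}\hat\beta_jx$ are independent, and the last are standard Gaussians. Each $m_j$ is a function of $(\Xi,Z_1,\dots,Z_j)$.

We construct bounded functions $e_j(\Xi,Z_1,\dots,Z_j)$ with
\begin{equation}\label{ej}
\E_{\tilde\nu}[e_ie_j]=\delta_{ij},\qquad\E_{\tilde\nu}[e_jx]=\hat\alpha_j .
\end{equation}
Suppose that $e_1,\dots,e_{j-1}$ are given. In $L^2(\tilde\nu)$, the projection of $x$ onto their span has squared norm $a_{j-1}$. After $m_j$ is added to the span, the squared norm is at least $a_j$. Orthonormalizing $m_j$, with a suitable sign, thus gives a function whose inner product with $x$ is at least $\hat\alpha_j$. A unit linear combination of this function and the $j$-th additional sign satisfies \eqref{ej}.

The same construction for $\tilde\nu'$ gives a vector $\Xi'$, increments $Z_j'$ over $[\theta a_{j-1},\theta a_j]$, and orthonormal functions $e_j'(\Xi',Z_1',\dots,Z_{j-1}')$ whose inner products with the signal are $\hat\beta_j$.

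\subsection{The iteration}
The algorithm draws $M$ independent copies of $\Xi$ and $N$ of $\Xi'$, from their undeformed laws. From now on $Z_j\in\R^M$ and $Z_j'\in\R^N$ are vectors, and $e_j,e_j'$ are applied to each coordinate. Round $j=1,\dots,n$ has two steps.
\begin{enumerate}
\item Orthonormalize the vector $e_j'$ against $w_1,\dots,w_{j-1}$ to get $w_j$. Query it, and set
\[
Z_j:=X_j+\sqrt{\theta'M}\,\hat\beta_j\sum_{i<j}\hat\alpha_iu_i .
\]
\item Orthonormalize the vector $e_j$ against $u_1,\dots,u_{j-1}$ to get $u_j$. Query it, and set
\[
Z_j':=X_j'+\sqrt{\theta N}\,\hat\alpha_j\sum_{i\leq j}\hat\beta_iw_i .
\]
\end{enumerate}
The algorithm itself draws the Gaussian vectors in the definition of $X_j,X_j'$. If an orthonormalization degenerates, it uses any fixed rule. The output is $\hat v=a_n^{-1/2}\sum_j\hat\alpha_ju_j$.

Let $\P_*$ be the law under which the $M$ coordinates of $(x,\Xi,Z_1,\dots,Z_n)$ and the $N$ coordinates of $(z,\Xi',Z_1',\dots,Z_n')$ are independent, with the undeformed scalar laws. Let $\mathcal G$ be the event that the empirical second-moment matrices of $(x,(e_j)_j,(Z_j)_j)$ and $(z,(e_j')_j,(Z_j')_j)$ are within $\iota$ of their expectations under $\tilde\nu$ and $\tilde\nu'$.

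Under the product of the deformed laws, $\mathcal G$ has probability tending to one. The data processing inequality for relative entropy gives
\begin{equation}\label{sanov}
\log\P_*(\mathcal G)\geq-MH(\tilde\nu)-NH(\tilde\nu')-o(M).
\end{equation}
In the rest of the proof, constants may depend on the scalar construction but not on $\iota$. On $\mathcal G$, for small $\iota$, we have $|u_j-M^{-1/2}e_j|=O(\iota)$ and $\alpha_j=\hat\alpha_j+O(\iota)$. Likewise $\beta_j=\hat\beta_j+O(\iota)$. The overlap is therefore $a_n+O(\iota)>q$.

By Lemma \ref{lem:cond}, under the true law $Z_j$ is conditionally Gaussian with covariance $I_M$ and mean
\[
\sqrt{\theta'}\beta_jP_{j-1}^\perp x+\sqrt{\theta'M}\,\hat\beta_j\sum_{i<j}\hat\alpha_iu_i .
\]
On $\mathcal G$, this mean is within $O(\iota\sqrt M)$ of $\sqrt{\theta'}\hat\beta_jx$, its value under $\P_*$. The same holds for $Z_j'$. Since $x,z,Z_j,Z_j'$ have norm $O(\sqrt M)$ on $\mathcal G$, the density of the true law with respect to $\P_*$ is at least $e^{-O(\iota M)}$ there.

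Combine this with \eqref{sanov}. Let $M\to\infty$ and $\iota\to0$, then let $\delta\to0$ and optimize over $(\nu,\nu')$. The algorithm uses $2n$ products, so Theorem \ref{thm:main} follows. \qed

\section{Behaviour of the rate}

\subsection{Proof of Corollary \ref{cor:pos}}
If $\psi(F(a))\geq a$ on $[0,q]$, the undeformed pair is admissible. Conversely, suppose that there are admissible pairs with entropies tending to zero. Lemma \ref{lem:small}(i) gives $a\leq\psi(F(a)+o(1))+o(1)$ for each $a\leq q$. Since $\psi$ is continuous, $a\leq\psi(F(a))$. The last assertion is a union bound based on Section \ref{sec:upper}. \qed

\subsection{Proof of Theorem \ref{thm:slope}}
Let $t:=(\theta+d)/\sigma$ and $\eta>0$. Use the drift $t/d-1$ on $[0,\theta q]$ for $\nu'$, and the drift $(1+\eta)/t-1$ on $[0,t^2q]$ for $\nu$. By \eqref{drift}, the left-hand side of \eqref{adm} is $(1+\eta)^2a+O(a^2)$. The pair is thus admissible for small $q$. Its cost is
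\[
\frac q2\Bigl((1+\eta-t)^2+\frac{(t-d)^2}\theta\Bigr)=q\Bigl(\frac{(1-d)^2}{2\sigma}+O(\eta)\Bigr).
\]

For the lower bound we use a single atom. Let $\varpi$ be centred and $0<w<1/\Gamma_\varpi$, where $\Gamma_\g=1$. We claim that
\begin{equation}\label{atom}
\Lambda_\varpi\Bigl(\frac w2\delta_s\Bigr)=\frac{sw}{2(1-w)}+o(s)\qquad(s\to0).
\end{equation}
By Lemma \ref{lem:dp}, the left-hand side is $\log\E\exp J_{w/2}L_s(\sqrt sg)$, and
\[
J_{w/2}L_s(y)=\sup_h\Bigl\{L_s(y+h)-\frac{h^2}{2w}\Bigr\}.
\]
We have $-s/2\leq L_s(y)\leq\Gamma_\varpi y^2/2$. Hence $-s/2\leq J_{w/2}L_s(y)\leq Cy^2$, and the supremum is attained at some $|h|\leq C(|y|+\sqrt s)$. Near the origin, $L_s(y)=(y^2-s)/2+O((|y|+\sqrt s)^3)$. It follows that
\[
s^{-1}J_{w/2}L_s(\sqrt sg)\to\frac{g^2}{2(1-w)}-\frac12 .
\]
Dominated convergence gives \eqref{atom}.

Let $(\nu,\nu')$ be admissible with cost $O(q)$, and put $b=\psi_{\nu'}(\theta q)$. Choose $w=(1-d)/\sigma$ and $w'=\theta w/(1-w)<1$. By \eqref{weak} and \eqref{atom},
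\[
2H(\nu')\geq w'b-\frac{\theta qw'}{1-w'}-o(q).
\]
In particular $b=O(q)$. Since $\psi_\nu(\theta'b)\geq q$, we also get
\[
2H(\nu)\geq wq-\frac{\theta'bw}{1-w}-o(q).
\]
The terms containing $b$ cancel in $H(\nu)+\phi^{-1}H(\nu')$. As $w'/(1-w')=\theta w/d$, what remains is $qw(1-d)/2-o(q)$. \qed

\subsection{Proof of Theorem \ref{thm:cubic}}
Put $\e:=1-d$. The conditional variance $v_s$ of $x$ given $Y_s$ satisfies $\dot\psi(s)=\E v_s^2$ (see \cite{GWSV}). We have $\E v_s=1-\psi(s)$ and, by Taylor expansion, $v_s=1+\kappa Y_s+O(Y_s^2+s)$. Hence $\dot\psi(s)=1+(\kappa^2-2)s+O(s^{3/2})$, and
\begin{equation}\label{SEexp}
\psi(F(a))=a-2\e a+\Delta a^2+O\bigl(a(a+\e)^{3/2}\bigr).
\end{equation}
Set $a_*:=\e/\Delta$ and $D_0(a):=\int_0^a(\e-\Delta t)_+\,\dd t$. Then $\int\dot D_0^2=\e^3/(3\Delta)$.

\emph{Upper bound.} Fix $\eta>0$. Use the drift $h=(1+\eta)\dot D_0/\omega$ for $\nu$, and the drift $s\mapsto\phi^{1/2}h(s/\theta)$ for $\nu'$. The cost is
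\[
\frac{1+\theta}2\int h^2\leq(1+\eta)^2\frac{\e^3}{6\omega\Delta}.
\]
By \eqref{drift} and \eqref{SEexp}, the left-hand side of \eqref{adm} exceeds $a$ by
\[
-2\e a+\Delta a^2+2(1+\eta)D_0(a)+O\bigl(a(a+\e)^{3/2}\bigr).
\]
For $a\leq a_*$, the main term is at least $\eta\e a$. For $a\geq a_*$, it equals $\Delta(a-a_*)^2+\eta\e^2/\Delta$. In both cases it is at least $a(a+\e)/C_\eta$. So \eqref{adm} holds on an interval $[0,a_0(\eta)]$ for all small $\e$. On $[a_0,q]$ it holds for small $\e$ by continuity, because $q<q_c$ and the drifts are nonnegative.

\emph{Lower bound.} Let $(\nu,\nu')$ be admissible with cost $O(\e^3)$, and let $a\leq a_*$. By Lemma \ref{lem:small}(ii), both $V=V_\nu$ and $V=V_{\nu'}$ satisfy $|V(s)-V(t)|\leq C\e^{3/2}|s-t|^{1/2}$. The same lemma gives
\[
\theta'\psi_{\nu'}(\theta a)\leq\bar s:=F(a)+2\theta'V_{\nu'}(\theta a)+C\e^{5/2},
\]
and $\bar s=a+O(\e^2)$. Applying it once more, we get
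\[
a\leq\psi_\nu(\bar s)\leq\psi(F(a))+2D(a)+C\e^{5/2},\qquad D(a):=V_\nu(a)+\theta'V_{\nu'}(\theta a).
\]
By \eqref{SEexp}, $D\geq D_0-C\e^{5/2}$ on $[0,a_*]$. Integration by parts gives
\[
\int_0^{a_*}\dot D\dot D_0=\Delta\int_0^{a_*}D\geq\int_0^{a_*}\dot D_0^2-C\e^{7/2}.
\]
Hence $\int\dot D^2\geq(1-o(1))\e^3/(3\Delta)$. On the other hand, Lemma \ref{lem:small}(ii) and the Cauchy--Schwarz inequality yield
\[
\int\dot D^2\leq(2+o(1))\Bigl(\sqrt{H(\nu)}+\theta'\sqrt{\theta H(\nu')}\Bigr)^2\leq(2+o(1))(1+d^2\theta)\bigl(H(\nu)+\phi^{-1}H(\nu')\bigr).
\]
Since $1+d^2\theta\to\omega$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:sparse}}
As $\cR\geq\cE$, it suffices to bound $\cE$ from below and $\cR$ from above. In the scalar channel, write $X=\sqrt\rho\,x\in\{0,\pm1\}$, $s=\rho\mu$, and $y=Y_s/\sqrt\rho=\mu X+\sqrt\mu\,g$. Then
\[
\bar X:=\E[X|y]=\frac{\rho e^{-\mu/2}\sinh y}{1-\rho+\rho e^{-\mu/2}\cosh y},\qquad r:=\P(X\neq0\,|\,y)\leq2\rho e^{|y|}
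\]
for $\rho\leq1/2$. By dominated convergence, uniformly for bounded $\mu$,
\begin{equation}\label{sinh}
\psi(\rho\mu)=\rho^{-1}\E\bar X^2=\E[\bar X\,|\,X=1]=\rho(\sinh\mu+o(1)).
\end{equation}

\emph{Lower bound on $\cE$.} Let $\mu_*$ be the maximizer in the definition of $k(d)$. Let $a=\rho\mu_*/d^2$, fix $\eta\in(0,1)$, and let $(\nu,\nu')$ be admissible.

If $\psi_{\nu'}(\theta a)>(1+\eta)\theta a$, then \eqref{weak} and \eqref{atom} with small $w$ give $H(\nu')\geq\rho/C_\eta$. This exceeds the claimed bound. Otherwise $\psi_\nu(\rho\mu)\geq a$ for $\mu=(1+\eta)\mu_*$. Put $\lambda=(1-\eta)\log(1/\rho)$, and apply \eqref{weak} with $\zeta=\rho\lambda\delta_{\rho\mu}$. This gives
\[
H(\nu)\geq\rho\lambda a-\log\E\sup_t\Psi(t),\qquad\Psi(t):=\E\bigl[e^{\lambda(2tX-t^2)}\,\big|\,y\bigr].
\]

The event $r>\rho^{1-\eta/2}$ has probability smaller than any power of $\rho$. Since $\Psi\leq e^\lambda$, its contribution is negligible. Off this event, $r\lambda e^\lambda=o(1)$. For $|t|\geq1/2$ we then have $\Psi(t)\leq e^{-\lambda/4}+re^\lambda\leq1$. For $|t|\leq1/2$,
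\[
\log\Psi(t)\leq-\lambda t^2+2\lambda t\bar X+2r\lambda^2t^2e^\lambda\leq(1+o(1))\lambda\bar X^2,
\]
and $\lambda\bar X^2\leq\lambda r^2=o(1)$. By \eqref{sinh},
\[
H(\nu)\geq\lambda\rho^2\Bigl(\frac{\mu_*}{d^2}-\sinh\mu-o(1)\Bigr).
\]
Now let $\eta\to0$.

\emph{Upper bound on $\cR$.} We use the state evolution with side information \cite{BM,JM,CMW} in the following form. Suppose that labels $\ell_i$ with finitely many values are given, and that the pairs $(x_i,\ell_i)$ are i.i.d.\ and independent of $(z,W)$. Let $\tilde\psi(s)=\E(\E[x|\ell,Y_s])^2$. If $\tilde\psi(F(a))>a$ on $[0,q]$, then boundedly many AMP iterations reach overlap $q$ with probability tending to one.

Let the labels reveal each nonzero $x_i$ independently with probability $p=\rho(k(d)+\eta)$. Estimate $x$ by its value if it is revealed, and by $\E[x|y]$ otherwise. Uniformly for bounded $\mu$, this gives
\[
\tilde\psi(\rho\mu)\geq\psi(\rho\mu)+p\,\E[(X-\bar X)^2\,|\,X\neq0]=\rho\bigl(\sinh\mu+k(d)+\eta-o(1)\bigr).
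\]
Hence $\tilde\psi(F(a))>a$ whenever $F(a)\leq\rho\mu_0$, for any fixed $\mu_0$ and small $\rho$.

For $\mu\geq1$, the best multiple of $\operatorname{sign}(y)\mathbf 1(|y|\geq\mu)$ gives
\[
\psi(\rho\mu)\geq\frac{\rho}{9(\rho+e^{-\mu/2})}\geq\frac1{18}\min(1,\rho e^{\mu/2}).
\]
Since $a\leq\sigma F(a)/d^2$, this covers $F(a)\geq\rho\mu_0$ and $a<1/18$, if $\mu_0$ is large. Finally, thresholding at $\mu/2$ shows that $\psi(s)\to1$ for fixed $s>0$. This covers $1/18\leq a\leq q$.

It remains to guess the labels. Each run chooses a uniform size in $\{0,\dots,M\}$, a uniform set of that size, and uniform signs on it. It then runs AMP with these labels. Call a guess \emph{correct} if the set lies in the support of $x$ and the signs agree with those of $x$.

Let $n_0$ be the size of the support, and let $n$ be binomial with parameters $n_0$ and $p$. With probability tending to one, $n\leq(1+\eta)p\rho M$ and $n_0-n\geq\rho M/2$. A run then makes a correct guess of size $n$ with probability at least $(M+1)^{-1}(\rho/4)^n$. Such a guess occurs among $e^{RM}$ runs, with probability tending to one, as soon as
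\[
R>(1+\eta)p\rho\log(4/\rho).
\]
Given $x$ and $n$, the first such guess is uniform among the correct guesses of size $n$, and independent of $(z,W)$. It therefore has the law of the labels above, and its run succeeds with probability tending to one. Letting $\rho\to0$ and then $\eta\to0$ concludes the proof. \qed

\section{Extension to Wigner matrices}

We prove Theorem \ref{thm:wigner}. By Proposition \ref{prop:dual}, its right-hand side is $-I_\pi(c)$, where $c(s)=s/d^2$ on $[0,d^2q]$.

There is now one family of orthonormal queries $u_j$. The compression of $W$ to the complement of the earlier queries is conditionally a GOE matrix. So the new parts of the $j$-th answer are conditionally independent, with
\[
X_j:=P_j^\perp Au_j+P_jg_j\sim\mathcal N(d\alpha_jP_j^\perp x,I_M),\qquad t_j:=\sca{u_j}{Au_j}\sim\mathcal N(d\sqrt M\alpha_j^2,2).
\]

For the upper bound, put $Z_j=X_j+d\alpha_jP_jx$ and $\Omega=\{\|Z\|+|t|\leq K\sqrt M\}$. Under $\P_0$, let the $t_j$ be independent of law $\mathcal N(0,2)$. The density is
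\[
\mathcal L(\alpha)=\exp\sum_j\Bigl(d\alpha_j\sca{Z_j}x-\frac{d^2\alpha_j^2|x|^2}2+\frac{d\sqrt M\alpha_j^2t_j}2-\frac{d^2M\alpha_j^4}4\Bigr).
\]
On $\Omega$ its logarithm is $CM$-Lipschitz for bounded $\alpha$, so \eqref{freeze} holds. Under $\hat\P$, the $t_j$ are independent of $(x,Z)$ and may be included in the seed.

For an atom $s_k\leq d^2q$, let $j(k)\geq1$ be the first index with $a_{j(k)}\geq s_k/d^2$. The vector $m_{j(k)}$ is chosen when $x$ has been observed with strength $d^2a_{j(k)-1}\leq s_k$. The proof of Lemma \ref{lem:tensor}, without the primed terms, gives
\[
\frac1M\log\hat\P(\mathcal A)\leq\Lambda_\pi(\zeta)-\int c\,\dd\zeta+C_\zeta\iota .
\]
The upper bound follows from \eqref{dual}.

For the lower bound, let $\psi_\nu\geq c$, and take $a_j$, $\hat\alpha_j$ and $n$ as in Section \ref{sec:lower}. Lemma \ref{lem:slack} gives $\tilde\nu$ with $\psi_{\tilde\nu}(d^2a_{j-1})>a_j$. Let $Z_j$ be the normalized increment of $Y$ over $[d^2a_{j-1},d^2a_j]$, and construct $e_j(\Xi,Z_1,\dots,Z_{j-1})$ satisfying \eqref{ej}. In round $j$, the algorithm orthonormalizes $e_j$ to get $u_j$, queries it, and sets
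\[
Z_j=X_j+d\sqrt M\,\hat\alpha_j\sum_{i\leq j}\hat\alpha_iu_i .
\]
On $\mathcal G$, the conditional mean of $Z_j$ is within $O(\iota\sqrt M)$ of $d\hat\alpha_jx$. The comparison with $\P_*$ in Section \ref{sec:lower} gives success probability at least $\exp(-M(H(\nu)+C\delta)-o(M))$. Optimizing over $\delta$ and $\nu$ completes the proof. \qed

\end{document}
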